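\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bts}{\mathbf{t}^\star}
\newcommand{\bthat}{\widehat{\mathbf{t}}}
\newcommand{\Ks}{K^\star}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Dtau}{\Delta_{\tau}^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\eb}{\overline{\varepsilon}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\Adm}[1]{\mathcal{A}_{n,#1}^{\Delta_n}}

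\title[Recovering diagonal blocks without penalization]
{Recovering diagonal blocks without penalization: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hi-C contact maps can be modeled as noisy symmetric matrices whose mean is
constant on each of several diagonal blocks and equal to a baseline elsewhere.
Brault, Delattre, Lebarbier, Mary-Huard and L\'evy-Leduc proved that, in this
model, least squares estimates the number of blocks consistently with no
penalty. We give a short proof of their theorem, based on one counting argument
and one union bound. The proof yields more: outside an event of exponentially
small probability, the true segmentation is the unique minimizer of the
criterion among all segmentations, whatever the number and the sizes of their
blocks.
\end{abstract}

\maketitle

\section{Introduction}

When a one-dimensional signal is segmented by least squares, an additional
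change-point can only improve the fit. The number of change-points is therefore
usually selected with a penalty, see \citet{yao1989}, \citet{lavielle2000} and
\citet{boysen2009}. A different situation arises with Hi-C data, which record
the contacts between pairs of loci of a chromosome. Groups of adjacent loci in
frequent contact \citep{dixon2012} appear as blocks along the diagonal of the
data matrix. To locate them, \citet{levy2014} introduced a least-squares
criterion that can be minimized by dynamic programming.

\citet[Theorem~1]{brault2017} showed that this criterion selects the right
number of blocks with probability tending to one, although it contains no
penalty. They also identified the reason: a superfluous boundary forces part of
a true block to be fitted by the baseline. Their proof expands the criterion
into a deterministic term and three random terms. The first is bounded below by
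a study of block configurations, according to whether there are too few, too
many or the right number of blocks. Each random term has its own deviation
inequality. The comparison requires the candidate blocks to be much longer than
$\sqrt n(\log n)^{1/4}$. We know of no other proof of this theorem. A related
phenomenon was established by \citet[Theorem~2.4]{wang2017} for a Bernoulli
likelihood, with a fixed bound on the number of blocks.

Our purpose is to give a simpler proof. We compare the fit of a candidate
segmentation with the \emph{fit of the true segmentation}, rather than with the
mean of the data. The difference of the two fits is a step function with at most
$2N$ nonzero steps, where $N$ counts the pieces of the true segments that the
candidate gets wrong. Looking at one row at a time shows that its squared norm
is at least of order $Nn$, whereas the noise can account for only $O(\log n)$
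per step. The number $N$ cancels, so all wrong segmentations are discarded
together, regardless of their number of blocks.

The probabilistic tools are classical. We start from the identity behind the
basic inequality of least squares \citep{vandegeer2000}. We control the noise by
a maximum of normalized sums, as is done in dimension one in
\citet[Lemma~A.1]{boysen2009}. Applied to residuals, such a maximum is the
multiresolution statistic of \citet{davies2001}. No result of these works is
needed below.

Section~\ref{sec:framework} sets out the model and the estimators.
Section~\ref{sec:results} states the theorems and derives them from two lemmas.
After a short discussion in Section~\ref{sec:discussion}, the lemmas are proved
in Section~\ref{sec:proofs}, which also settles a borderline case due to
rounding.

\section{Statistical framework}\label{sec:framework}

\subsection{Modeling}

Let $n\geq2$ and $T=\{(i,j):1\leq i\leq j\leq n\}$. A symmetric matrix $X$ is
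identified with its restriction to $T$. We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb{R}^T$, and
$\overline X_A$ for the average of $X$ over a nonempty set $A\subset T$.
Intervals of indices are intervals of integers.

A \emph{segmentation} with $K$ blocks is a vector $\bt=(t_0,\dots,t_K)$ of
integer \emph{boundaries} $1=t_0<\dots<t_K=n+1$. Its \emph{segments}, its
\emph{blocks} and its off-block region are
\[
I_k=[t_{k-1},t_k),\qquad D_k=(I_k\times I_k)\cap T,\qquad
E_0=T\setminus(D_1\cup\dots\cup D_K).
\]
A star marks the objects attached to the true segmentation $\bts$. We observe
\begin{equation}\label{eq:model}
Y_{i,j}=\mu_{i,j}+\eps_{i,j},\qquad (i,j)\in T,
\end{equation}
where $\mu$ equals $\mu_k^\star$ on $D_k^\star$, for $1\leq k\leq\Ks$, and
$\mu_0^\star$ on $E_0^\star$. The assumptions are those of \citet{brault2017}.

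\begin{hypA}\label{hyp:noise}
The $\eps_{i,j}$ are i.i.d.\ and centered, and for some $\beta>0$ we have
$\Esp[e^{\nu\eps_{1,1}}]\leq e^{\beta\nu^2}$ for every real $\nu$.
\end{hypA}
\begin{hypA}\label{hyp:size}
$t_k^\star=\lfloor n\tau_k^\star\rfloor+1$, where $\Ks$, the fractions
$0=\tau_0^\star<\dots<\tau_{\Ks}^\star=1$ and the levels $\mu_k^\star$ do not
depend on $n$. The differences $\tau_k^\star-\tau_{k-1}^\star$ are at most a
known constant $c\in(0,1)$. The smallest of them is denoted by $\Dtau$.
\end{hypA}
\begin{hypA}\label{hyp:gap}
$\lambda=\min_{1\leq k\leq\Ks}|\mu_k^\star-\mu_0^\star|>0$.
\end{hypA}

\subsection{Inference}

The baseline $\mu_0^\star$ is estimated on a deterministic set $G$ such that
\begin{equation}\label{eq:G}
\emptyset\neq G\subset E_0^\star .
\end{equation}
Put $\kappa=|G|/n^2\leq1$. Under (A\ref{hyp:size}), $G$ is the corner triangle
$\{(i,j)\in T:j-i\geq cn\}$. True segments have length less than $cn+1$, so
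\eqref{eq:G} holds for large $n$, and $\kappa\to(1-c)^2/2$.\footnote{This is the
set $G_{01}$ as it is described and drawn in \citet{brault2017}. Their display
(7) gives a corner square instead, and their proof relies on their (8), which is
the inclusion in \eqref{eq:G}. We use only this inclusion and $\liminf\kappa>0$,
so the square is covered too whenever their (8) holds.}

The \emph{fit} of a segmentation $\bt$ is the matrix $F_{\bt}$ equal to
$\Yb_{D_k}$ on each $D_k$ and to $\Yb_G$ on $E_0$. The criterion of
\citet{levy2014} is
\[
Q_n(\bt)=\|Y-F_{\bt}\|^2 .
\]
Given $\Delta_n>0$, let $\Adm{K}$ be the set of segmentations with $K$ blocks
such that $n\Delta_n\leq|I_k|<cn$ for all $k$. We call $\bt$ \emph{admissible}
if it belongs to $\Adm{K}$ for some $K\leq\Kmax$. The estimator $\bthat$ is any
minimizer of $Q_n$ among admissible segmentations, and $\Khat$ is its number of
blocks. It is understood that $\Ks$ is a possible value of $\Khat$, that is,
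$\Ks\leq\Kmax$ and $\Adm{\Ks}\neq\emptyset$ for large $n$.

\section{Theoretical results}\label{sec:results}

We begin with a statement for fixed $n$, in which all $2^{n-1}$ segmentations
compete. Let $m=\min_k|I_k^\star|$ and
\[
p_n=2n^4\exp\left(-\frac{\kappa\,m\,\lambda^2}{1024\,\beta}\right).
\]

\begin{theo}\label{th:exact}
In model \eqref{eq:model}, assume (A\ref{hyp:noise}), (A\ref{hyp:gap}) and
\eqref{eq:G}. With probability at least $1-p_n$, we have $Q_n(\bt)>Q_n(\bts)$
for every segmentation $\bt\neq\bts$.
\end{theo}

\begin{remark}
Assumption (A\ref{hyp:size}) is not needed here, and $\Ks$ does not appear in
$p_n$. If $\kappa\lambda^2/\beta$ stays away from zero, then $p_n\to0$ as soon
as $m\geq C\log n$ with $C$ large enough. The extension indicated in
\citet[Remark~3]{brault2017} asks for $m\gg n^{3/4}(\log n)^{1/8}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
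Let $R=Y-F_{\bts}$ and $H_{\bt}=F_{\bt}-F_{\bts}$. Then
\begin{equation}\label{eq:basic}
Q_n(\bt)-Q_n(\bts)=\|H_{\bt}\|^2-2\langle H_{\bt},R\rangle .
\end{equation}
By a \emph{box} we mean a nonempty set $(I\times J)\cap T$, with $I$ and $J$
intervals, that is contained in one of
$D_1^\star,\dots,D_{\Ks}^\star,E_0^\star$. Define
\[
\lhat=\min_{1\leq k\leq\Ks}\bigl|\Yb_{D_k^\star}-\Yb_G\bigr|,
\qquad M=\max_{A\text{ box}}|A|^{1/2}\,|\Rb_A| .
\]
We use two lemmas, proved in Sections~\ref{sec:count} and~\ref{sec:dev}. The
first holds for any matrix $Y$.

\begin{lemma}\label{lem:count}
For each $\bt\neq\bts$ there is an integer $N\geq1$ such that
\begin{enumerate}[(i)]
\item $H_{\bt}$ is a linear combination of the indicators of at most $2N$
disjoint boxes;
\item $\|H_{\bt}\|^2\geq Nm\lhat^2/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dev}
Under the assumptions of Theorem~\ref{th:exact}, there is an event $\Omega_n$ of
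probability at least $1-p_n$ on which $M\leq\lambda\sqrt m/8$ and
$\lhat\geq7\lambda/8$.
\end{lemma}

Work on $\Omega_n$, where $\lhat>0$ and $M\leq\lhat\sqrt m/7$. Let $\bt\neq\bts$
and write $H_{\bt}=\sum_Ah_A\mathbf{1}_A$ as in (i). By the Cauchy--Schwarz
inequality and (ii),
\[
\langle H_{\bt},R\rangle\leq M\sum_A|h_A|\,|A|^{1/2}
\leq M\sqrt{2N}\,\|H_{\bt}\|
\leq\frac{2\sqrt2\,M}{\lhat\sqrt m}\,\|H_{\bt}\|^2
\leq\frac37\,\|H_{\bt}\|^2 .
\]
Hence \eqref{eq:basic} and (ii) give
\begin{equation}\label{eq:margin}
Q_n(\bt)-Q_n(\bts)\geq\|H_{\bt}\|^2/7>0,
\end{equation}
as required.
\end{proof}

We now deduce Theorems~1 and~2 of \citet{brault2017}, whose last assumption is
the following.

\begin{hypA}\label{hyp:delta}
$\Delta_n\sqrt n/(\log n)^{1/4}\to\infty$, and $\Delta_n\leq\Dtau$ for large
$n$.
\end{hypA}

Let $d_{\mathcal H}$ denote the Hausdorff distance between sets of boundaries.

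\begin{theo}\label{th:consistency}
Under (A\ref{hyp:noise})--(A\ref{hyp:delta}), for every $\delta>0$,
\[
\Prob\bigl(\Khat\neq\Ks\bigr)\longrightarrow0\quad\text{and}\quad
\Prob\bigl(d_{\mathcal H}(\bthat,\bts)>n\delta\bigr)\longrightarrow0,
\qquad\text{as }n\to\infty .
\]
\end{theo}

\begin{proof}
We have $m\geq n\Dtau-1$ and $\liminf\kappa>0$, so $p_n\to0$ exponentially fast.
When $\bts$ is admissible, Theorem~\ref{th:exact} gives
$\Prob(\bthat\neq\bts)\leq p_n$, and both claims follow.

The proof of \citet{brault2017} takes the admissibility of $\bts$ for granted.
For large $n$ it can fail only through rounding, when some
$\tau_k^\star-\tau_{k-1}^\star$ equals $c$ or when $\limsup\Delta_n=\Dtau$.
Section~\ref{sec:rounding} covers this borderline case as well.
\end{proof}

\begin{remark}
When $\bts$ is admissible, (A\ref{hyp:delta}) plays no role and $\Kmax$ may be
as large as $n$. This covers the value $\Delta_n=2/n$, which violates
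(A\ref{hyp:delta}) but is the one used in the numerical experiments of
\citet{brault2017}.
\end{remark}

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:count}~(ii) does the work of a penalty: each piece of a wrong
segment costs a multiple of $m\lhat^2$. It has no analogue for a one-dimensional
signal, where splitting a true segment moves the fit only by averages of the
noise.

\citet{brault2017} raise the questions of non-asymptotic guarantees and of
dependent observations. Theorem~\ref{th:exact} is a guarantee of the first kind,
although its constant is too large to be informative at the matrix sizes of
their simulations. As for dependence, the proof of Theorem~\ref{th:exact} uses
(A\ref{hyp:noise}) only through the tail bound \eqref{eq:chernoff} below. The
theorem thus remains true for any centered Gaussian noise in $\mathbb{R}^T$
whose covariance matrix has all its eigenvalues at most $2\beta$.

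\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:count}

Write $H=H_{\bt}$. Call a true segment \emph{missed} if it is not a segment of
$\bt$. Since $\bt\neq\bts$, there is at least one. The \emph{pieces} of a missed
segment $I_k^\star$ are its nonempty intersections with the segments of $\bt$.
Let $r_k\geq1$ be their number, and let $N$ be the sum of the $r_k$ over the
missed segments.

(i) Let $i\in P=I_k^\star\cap I_\ell$. Along row $i$ of $T$, the fit $F_{\bts}$
switches from $\Yb_{D_k^\star}$ to $\Yb_G$ at column $t_k^\star$, and $F_{\bt}$
switches from $\Yb_{D_\ell}$ to $\Yb_G$ at column $t_\ell$. So $H$ vanishes on
this row unless $I_k^\star$ is missed. If it is missed, put
$a=\min(t_k^\star,t_\ell)$ and $b=\max(t_k^\star,t_\ell)$. On the rows indexed
by the piece $P$, the matrix $H$ is constant on $(P\times P)\cap T$, constant on
$P\times[a,b)$, and zero elsewhere. The first set lies in $D_k^\star$. The
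second lies in $D_k^\star$ if $t_\ell<t_k^\star$, lies in $E_0^\star$ if
$t_\ell>t_k^\star$, and is empty otherwise. Each piece thus contributes at most
two boxes, and different pieces use different rows.

(ii) View $H$ as a full symmetric matrix, and let $i$ belong to a missed segment
$I_k^\star$. We claim that
\begin{equation}\label{eq:row}
\sum_{j=1}^nH_{i,j}^2\geq r_k\lhat^2/2 .
\end{equation}
If $r_k\geq2$, at least $r_k-1\geq r_k/2$ indices $j\in I_k^\star$ lie outside
the piece of $i$, and for each of them $H_{i,j}=\Yb_G-\Yb_{D_k^\star}$. If
$r_k=1$, then $I_k^\star$ is strictly contained in a segment $I_\ell$ of $\bt$.
For $j\in I_\ell\setminus I_k^\star$ we have
$H_{i,j}-H_{i,i}=\Yb_{D_k^\star}-\Yb_G$, so that
$H_{i,j}^2+H_{i,i}^2\geq\lhat^2/2$. This proves \eqref{eq:row}. Each missed
segment contains at least $m$ indices $i$, hence
\[
2\|H\|^2\geq\sum_{i,j=1}^nH_{i,j}^2\geq Nm\lhat^2/2,
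\]
which is (ii). \qed

\subsection{Proof of Lemma~\ref{lem:dev}}\label{sec:dev}

For a nonempty set $A\subset T$, (A\ref{hyp:noise}) gives
$\Esp[\exp(\nu|A|^{1/2}\eb_A)]\leq e^{\beta\nu^2}$. Markov's inequality with
$\nu=\pm u/(2\beta)$ yields
\begin{equation}\label{eq:chernoff}
\Prob\bigl(|A|^{1/2}|\eb_A|>u\bigr)\leq2e^{-u^2/(4\beta)},\qquad u>0 .
\end{equation}
Put $x=\lambda\sqrt m/16$. Let $\Omega_n$ be the event that
$|A|^{1/2}|\eb_A|\leq x\sqrt\kappa$ for every box $A$ and for $A=G$. At most
$(n(n+1)/2)^2+1\leq n^4$ sets are involved, so $\Prob(\Omega_n)\geq1-p_n$.
Suppose that $\Omega_n$ holds, and note that the $D_k^\star$ are boxes.

For a box $A$ we have $\Rb_A=\eb_A-\eb_B$, where $B=D_k^\star$ if
$A\subset D_k^\star$ and, by \eqref{eq:G}, $B=G$ if $A\subset E_0^\star$. In
both cases $|B|\geq\kappa|A|$. Hence
$|A|^{1/2}|\Rb_A|\leq x\sqrt\kappa+x\leq\lambda\sqrt m/8$.

Each of the sets $B=G,D_1^\star,\dots,D_{\Ks}^\star$ has at least $\kappa m$
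elements, so $|\eb_B|\leq x/\sqrt m=\lambda/16$. By (A\ref{hyp:gap}), it follows
that $\lhat\geq\lambda-2\lambda/16=7\lambda/8$. \qed

\subsection{The borderline case of Theorem~\ref{th:consistency}}
\label{sec:rounding}

This subsection is needed only if rounding makes $\bts$ inadmissible. We then
compare $\bthat$ with an admissible neighbor of $\bts$.

The allowed segment lengths are the integers from $L_-=\lceil n\Delta_n\rceil$
to $L_+=\lceil cn\rceil-1$, and $\Ks L_-\leq n\leq\Ks L_+$ because
$\Adm{\Ks}\neq\emptyset$. By (A\ref{hyp:size}) and (A\ref{hyp:delta}), the true
lengths lie between $\lfloor n\Delta_n\rfloor\geq L_--1$ and $L_++1$. Move each
of them to the nearest allowed length. Then restore the total to $n$ by at most
$\Ks$ unit changes within the allowed range. This gives $\bt^\circ\in\Adm{\Ks}$
with $|t_k^\circ-t_k^\star|\leq2\Ks$ for all $k$.

Let $F^\circ$ equal $\Yb_{D_k^\star}$ on the $k$th block of $\bt^\circ$, for
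each $k$, and $\Yb_G$ elsewhere. It agrees with $F_{\bts}$ outside a
deterministic set $S$ of $O(n)$ positions. As averages minimize sums of squares,
$Q_n(\bthat)\leq Q_n(\bt^\circ)\leq\|Y-F^\circ\|^2$. Therefore
\begin{equation}\label{eq:U}
Q_n(\bthat)-Q_n(\bts)\leq U_n:=\sum_{(i,j)\in S}(Y_{i,j}-F^\circ_{i,j})^2 .
\end{equation}
The $Y_{i,j}$ and their averages have bounded second moments, so
$\Esp[U_n]=O(n)$.

Let $w=\lfloor n\min(\Delta_n/2,\delta)\rfloor$. Then $w^2/n\to\infty$ by
(A\ref{hyp:delta}), and all segments of $\bthat$ and $\bts$ have length at least
$2w$. Suppose that $\Khat\neq\Ks$ or $d_{\mathcal H}(\bthat,\bts)>n\delta$. Then
one of the two segmentations has a boundary $s$ at distance at least $w$ from
all boundaries of the other. When $\Khat\neq\Ks$, this is the pigeonhole
principle, used in the same way by \citet{brault2017}: a boundary of one
segmentation cannot be at distance less than $w$ from two boundaries of the
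other.

The intervals $J=[s-w,s)$ and $J'=[s,s+w)$ lie in consecutive segments of one
segmentation and in a single segment of the other. So $H_{\bthat}$ takes a
constant value $h$ on $(J\times J)\cap T$ and a constant value $h'$ on
$J\times J'$. As in the proof of \eqref{eq:row}, $|h'|\geq\lhat$ if $s$ is a
boundary of $\bthat$, and $|h'-h|\geq\lhat$ if $s$ is a boundary of $\bts$. Both
sets have at least $w^2/2$ elements, so $\|H_{\bthat}\|^2\geq w^2\lhat^2/4$. On
$\Omega_n$, \eqref{eq:margin} and \eqref{eq:U} then force
$U_n\geq w^2\lambda^2/40$. By Markov's inequality,
\[
\Prob\bigl(\Khat\neq\Ks\text{ or }d_{\mathcal H}(\bthat,\bts)>n\delta\bigr)
\leq p_n+\frac{40\,\Esp[U_n]}{w^2\lambda^2},
\]
which tends to zero. \qed

\end{document}
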